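\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Pair-Counting Proof of the Generalized P-K Formula for Energy Efficient Ethernet with Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the generalized Pollaczek-Khinchine (P-K) formula that Pan, Ye, Lee and Hu derived for the mean delay of Energy Efficient Ethernet (EEE). The model is a stable FIFO M/G/1 queue with exhaustive service, in which the end of a vacation may depend on the arrivals seen since it began. The service time and the number of arrivals per vacation have finite second moments. The idea is to count the pairs of frames that wait in the buffer together, once as they are formed and once as they are separated. By Wald's identity, the mean number of pairs in a cycle is the arrival rate times the mean total waiting time, and the formula follows. The proof needs no residual times, size biasing, time averages or stationary distribution. It also shows that the mean delay exists and is finite, and it yields the ordinary P-K formula instead of assuming it.
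\end{abstract}

\begin{IEEEkeywords}
EEE protocol, M/G/1 queue with vacation, P-K formula, double counting, Wald's identity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} Energy Efficient Ethernet (EEE) interface saves power by going to sleep whenever it has nothing to send. Under the burst transmission (BTR) strategy, it starts to wake up when the oldest frame has waited for a time $\tau$ or when $N$ frames have accumulated. Larger thresholds save more power but hold frames longer, so their selection calls for an exact expression of the mean delay.

With Poisson traffic, the interface is an M/G/1 queue whose vacations are ended by the arrivals themselves. Pan, Ye, Lee and Hu \cite{pan} show that the textbook Pollaczek-Khinchine (P-K) formula for vacations fails in this situation. Their main result, Theorem 1 of \cite{pan}, is the generalized P-K formula
\begin{equation}
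D=\frac{\lambda\overline{X^2}}{2(1-\rho)}+\frac{H''(1)}{2\lambda H'(1)}+\overline{X},
\label{eq:main}
\end{equation}
where $\lambda$ is the arrival rate, $X$ is the transmission time, $\rho=\lambda\overline{X}<1$, and $H(z)$ is the generating function of the number of arrivals in a vacation. Our aim is to prove (\ref{eq:main}) with as little machinery as possible.

\subsection{Previous Work}
The simplest earlier proof that we know is the mean value argument of Ref. \cite{pan}, which adapts the residual time method of \cite{bg}. Ref. \cite{cady} treats polling systems in the same spirit. The argument has five steps. The first is the relation $W=\overline{R}/(1-\rho)$ between the mean wait and the mean residual time. It rests on Little's law and on the theorem that Poisson arrivals see time averages (PASTA) \cite{wolff}, and it presupposes a finite mean wait. The next three steps find the probability that an arrival sees a busy server, the mean residual service time, and the size-biased law of the vacation in which a frame arrives. The last step applies Little's law again to get the mean residual vacation time.

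A second route is stochastic decomposition, for which Fuhrmann \cite{fuhrmann} and Fuhrmann and Cooper \cite{fc} gave probabilistic proofs and Shanthikumar \cite{shanthikumar} an analytic one. With exhaustive service, the stationary queue length is distributed as that of the ordinary M/G/1 queue plus an independent variable of mean $H''(1)/(2H'(1))$. Thus, (\ref{eq:main}) is already a consequence of \cite{fc}, the ordinary P-K formula and Little's law. Ref. \cite{leung} studies the corresponding additional delay. These results say more than (\ref{eq:main}), but the ordinary queue still has to be solved. For EEE there is also a GI/G/1 formula, summarized in \cite{herreria}, which contains a covariance term to be evaluated for each wakeup rule.

The method closest to ours is that of Kendall \cite{kendall} for the ordinary queue. He squares the recursion of the queue length at departures, takes stationary expectations, and uses the fact that a departing customer leaves behind those who arrived during its stay. This requires a stationary distribution. Moreover, the second moment that is cancelled on both sides is finite only if $X$ has a finite third moment, so the general case needs transforms or a further approximation.

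\subsection{Our Approach and Contributions}
We count the pairs of frames that share the buffer during one cycle. When a frame begins its transmission and leaves $L$ frames behind, $L$ pairs are separated. If $A$ frames arrive during that transmission, $LA+\binom{A}{2}$ pairs are formed. A vacation with $K$ arrivals forms $\binom{K}{2}$ pairs, whatever rule ends it. Formula (\ref{eq:main}) expresses the fact that every pair formed is later separated.

Two ideas are borrowed. Algebraically, the pair count is a sample-path version of Kendall's squaring, summed over a cycle, and the passage from frames left behind to delay is also his. The reading of a sum of queue lengths as a number of pairs is familiar from breadth-first search in graph enumeration \cite{spencer}. We have not seen the resulting proof of (\ref{eq:main}) elsewhere. It is simpler than the proofs above in three respects:
\begin{enumerate}
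\item One count and one use of Wald's identity replace the five steps of the mean value argument. No theorem of queueing theory is quoted.
\item The dependency between the vacation and the arrivals needs no separate analysis. The first two terms of (\ref{eq:main}) come from $\binom{A}{2}$ and $\binom{K}{2}$ in the same way.
\item The count itself shows that the mean delay is finite. No steady state has to be constructed, and only second moments of $X$ and $K$ are used.
\end{enumerate}

Section II states the model, and Section III contains the whole proof. Section IV evaluates the formula for the BTR strategy, and Section V closes the paper.

\section{Vacation Model of EEE Protocol}

The interface works in cycles. A cycle starts with an empty system and a vacation of length $V$. Frames are then transmitted back to back, in first in first out (FIFO) order, until the system is empty and the next cycle starts. If no frame arrives during the vacation, the cycle consists of the vacation alone. By the \emph{buffer} we mean the waiting frames, excluding the one in transmission.

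Measure time from the start of a cycle. Let $t_k$ be the $k$th arrival time and $\Lambda(t)$ the number of arrivals in $(0,t]$. Put $K=\Lambda(V)$ and $H(z)=E[z^K]$, so that
\begin{equation}
E[K]=H'(1),\qquad E\binom{K}{2}=\frac{H''(1)}{2}.
\label{eq:K}
\end{equation}
Our assumptions are the following:
\begin{itemize}
\item[A1.] Arrivals form a Poisson process of rate $\lambda>0$.
\item[A2.] $V$ is a finite stopping time: whether $V\le t$ is decided by the arrivals in $(0,t]$ and possibly by a random variable $U$ independent of the arrivals. Each cycle applies the same rule with a fresh copy of $U$. Also, $H'(1)>0$ and $H''(1)<\infty$.
\item[A3.] The transmission times $X_1,X_2,\dots$ are i.i.d. and independent of the arrivals and of the copies of $U$, with $\overline{X^2}<\infty$ and $\rho=\lambda\overline{X}<1$.
\end{itemize}
The delay of a frame runs from its arrival to the end of its transmission. The \emph{mean delay} $D$ is the limit, as $n\to\infty$, of the average delay of the first $n$ frames.

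\subsection{BTR Strategy}
Let $T_s$ and $T_w$ be the constant durations of the uninterruptible Sleep and Wakeup operations. The vacation studied in \cite{pan} is
\begin{equation}
V=\max\{T_s,\ \min\{t_1+\tau,\ t_N\}\}+T_w,
\label{eq:V}
\end{equation}
where $\tau\ge0$, $N\ge1$, and at most one of the two is infinite (with $t_\infty=\infty$). This is a finite stopping time, and
\begin{equation}
K=J+Z,\quad J=\max\{\Lambda(T_s),\ \min\{1+Y,\ N\}\}.
\label{eq:J}
\end{equation}
Here $Y$ and $Z$ count the arrivals in $(t_1,t_1+\tau]$ and in the Wakeup. They are Poisson with means $\lambda\tau$ and $\lambda T_w$, where $Y=\infty$ if $\tau=\infty$. Hence $K\ge1$ and $E[K^2]<\infty$, and A2 covers the $\tau$, $N$ and $\tau\&N$ policies of \cite{pan}.

\subsection{Two Properties of Poisson Arrivals}
Regard $U$ and all the $X_k$ as known at time $0$. Since they are independent of the arrivals, the following standard facts hold for stopping times that use this information.

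The first is the strong Markov property: the arrivals after a finite stopping time form a Poisson process of rate $\lambda$ independent of the past. In particular, successive cycles are i.i.d.

The second is Wald's identity: for finite stopping times $\sigma\le\sigma'$,
\begin{equation}
E[\Lambda(\sigma')-\Lambda(\sigma)]=\lambda E[\sigma'-\sigma].
\label{eq:wald}
\end{equation}
This is optional stopping of the martingale $\Lambda(t)-\lambda t$ at $\min\{\sigma,u\}$ and $\min\{\sigma',u\}$, followed by monotone convergence as $u\to\infty$.

\section{P-K Formula of Mean Delay}

Consider one cycle, and for every $k\ge1$ put
$$s_k=V+X_1+\dots+X_{k-1},\quad A_k=\Lambda(s_{k+1})-\Lambda(s_k).$$
The number of frames in the cycle is
$$M=\inf\{m\ge0:\Lambda(s_{m+1})=m\},$$
which we do not yet assume to be finite. Let $I_k$ be the indicator of $\{k\le M\}$, and define
$$W_k=I_k\,(s_k-t_k),\qquad L_k=I_k\,(\Lambda(s_k)-k).$$
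Thus, frame $k\le M$ leaves the buffer at time $s_k$ after a wait $W_k$, it leaves $L_k$ frames behind, and $A_k$ frames arrive while it is transmitted. A frame arriving exactly at $s_k$ enters the buffer before frame $k$ leaves.

Call two frames a \emph{pair} if they are in the buffer together at some moment. The first lemma counts frames and pairs.

\begin{lemma}
For $n=1,2,\dots,\infty$,
\begin{align}
\sum_{k=1}^{n}I_k&\le K+\sum_{k=1}^{n}I_kA_k,\label{eq:frames}\\
\sum_{k=1}^{n}L_k&\le\binom{K}{2}+\sum_{k=1}^{n}\bigg[L_kA_k+I_k\binom{A_k}{2}\bigg],\label{eq:pairs}
\end{align}
and both are equalities when $n=\infty$.
\end{lemma}

\begin{IEEEproof}
The vacation puts $K$ frames and $\binom{K}{2}$ pairs into the buffer. The start of transmission $k\le M$ removes one frame and $L_k$ pairs. During this transmission $A_k$ frames enter. They form $L_kA_k$ pairs with the frames already there and $\binom{A_k}{2}$ pairs among themselves. So the left sides count what has left the buffer through the first $n$ transmissions of the cycle, and the right sides count what has entered. Over the whole cycle the counts agree, because under FIFO every frame eventually leaves.
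\end{IEEEproof}

The second lemma converts pairs into waiting time.

\begin{lemma}
Under A1--A3, $E[L_k]=\lambda E[W_k]$ for every $k$.
\end{lemma}

\begin{IEEEproof}
Let $C=s_{M+1}$ be the end of the cycle, with $C=\infty$ if $M=\infty$. Apply (\ref{eq:wald}) to the stopping times $\sigma=\min\{t_k,C\}$ and $\sigma'=\min\{s_k,C\}$. They equal $t_k$ and $s_k$ if $k\le M$, and both equal $C$ otherwise. In either case $\sigma'-\sigma=W_k$ and $\Lambda(\sigma')-\Lambda(\sigma)=L_k$.
\end{IEEEproof}

\begin{theorem}
Under A1--A3, the mean delay exists almost surely and equals
$$D=\frac{\lambda\overline{X^2}}{2(1-\rho)}+\frac{H''(1)}{2\lambda H'(1)}+\overline{X}.$$
\end{theorem}

\begin{IEEEproof}
Both $I_k$ and $L_k$ are functions of $K,A_1,\dots,A_{k-1}$. By A3 and the strong Markov property, $A_k$ is independent of these variables, and given $X_k$ it is Poisson with mean $\lambda X_k$. Hence
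$$E[A_k]=\rho,\qquad E\binom{A_k}{2}=\frac{\lambda^2\overline{X^2}}{2}.$$
Write $m_n=\sum_{k\le n}E[I_k]$ and $p_n=\sum_{k\le n}E[L_k]$. For finite $n$ these are finite, since $L_k\le K+A_1+\dots+A_{k-1}$. Taking expectations in Lemma 1 and using (\ref{eq:K}), we get
\begin{align}
(1-\rho)\,m_n&\le H'(1),\label{eq:m}\\
(1-\rho)\,p_n&\le\frac{H''(1)}{2}+\frac{\lambda^2\overline{X^2}}{2}\,m_n.\label{eq:p}
\end{align}
Therefore $m_\infty=E[M]$ and $p_\infty$ are finite. The same computation is then valid for $n=\infty$, where it gives (\ref{eq:m}) and (\ref{eq:p}) with equality. Dividing the second equality by the first,
\begin{equation}
\frac{p_\infty}{m_\infty}=\frac{H''(1)}{2H'(1)}+\frac{\lambda^2\overline{X^2}}{2(1-\rho)}.
\label{eq:ratio}
\end{equation}

A cycle has $m_\infty$ frames on average, and by Lemma 2 their total wait has mean $p_\infty/\lambda$. The cycles are i.i.d., so by the strong law of large numbers the average wait over the first $r$ cycles tends to $p_\infty/(\lambda m_\infty)$. An unfinished cycle does not affect the limit, since the totals then lie between those of $r$ and $r+1$ cycles. The average transmission time tends to $\overline{X}$. Thus $D=p_\infty/(\lambda m_\infty)+\overline{X}$, and (\ref{eq:ratio}) completes the proof.
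\end{IEEEproof}

The delays form a regenerative sequence, so the same ratio of cycle means is also the mean of the stationary delay distribution \cite[Ch. VI]{asmussen}. The theorem therefore holds for either meaning of mean delay.

The two classical formulas are special cases. The rule $V=t_1$ has $K=1$ and gives the ordinary P-K formula. If $V$ is independent of the arrivals and $0<\overline{V^2}<\infty$, then $H'(1)=\lambda\overline{V}$ and $H''(1)=\lambda^2\overline{V^2}$, and the middle term of (\ref{eq:main}) becomes the usual $\overline{V^2}/(2\overline{V})$.

\section{Mean Delay under Timer and Counter}

Ref. \cite{pan} obtains $H(z)$ for the BTR strategy from a tree of six events. The two moments that Theorem 1 needs can also be read from (\ref{eq:J}). Let $G_n(x)=\sum_{j\ge n}e^{-x}x^j/j!$ be the Poisson tail, with $G_n(\infty)=1$.

\begin{corollary}
Assume A1 and A3, and let $V$ be given by (\ref{eq:V}) with $\tau\ge T_s$. Put $g_n=G_n(\lambda\tau)$ for $0\le n<N$, and $g_n=G_{n+1}(\lambda T_s)$ for $n\ge N$. Then (\ref{eq:main}) holds with
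\begin{align}
H'(1)&=\lambda T_w+\sum_{n\ge0}g_n,\label{eq:H1}\\
H''(1)&=(\lambda T_w)^2+2\sum_{n\ge0}(n+\lambda T_w)\,g_n.\label{eq:H2}
\end{align}
\end{corollary}

\begin{IEEEproof}
Since $\tau\ge T_s$, we have $\Lambda(T_s)\le1+Y$. By (\ref{eq:J}), the event $\{J>n\}$ is then $\{Y\ge n\}$ for $n<N$, and $\{\Lambda(T_s)>n\}$ for $n\ge N$. Hence $Pr\{J>n\}=g_n$, which gives $E[J]=\sum_n g_n$ and $E\binom{J}{2}=\sum_n ng_n$. By the strong Markov property, $Z$ is independent of $J$. Taking expectations in $K=J+Z$ and $\binom{K}{2}=\binom{J}{2}+JZ+\binom{Z}{2}$ yields (\ref{eq:H1}) and (\ref{eq:H2}).
\end{IEEEproof}

For example, under the $\tau$ policy ($N=\infty$) with $\tau\ge T_s$, the variable $K-1$ is Poisson with mean $a=\lambda(\tau+T_w)$. The middle term of (\ref{eq:main}) is then $(a^2+2a)/(2\lambda(1+a))$, in agreement with equation (33) of \cite{pan}.

\section{Conclusion}
For a stable M/G/1 queue with exhaustive FIFO service, stopping-time vacations and finite second moments, the generalized P-K formula is a balance equation for pairs of waiting frames. The mean wait is the number of pairs per frame divided by $\lambda$. A vacation enters the balance only through the $K$ frames and $\binom{K}{2}$ pairs that it leaves in the buffer. This explains why the timer and the counter affect the mean delay only through $H''(1)/H'(1)$.

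\end{document}
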